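# The Sample Complexity of Re-ordering Rules: An $n\log\log s$ Law for Flat Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The answers of a Prolog program with cuts depend on the order of its clauses. Greiner bounded the number of labeled queries needed to choose a nearly optimal order of $n$ clauses by counting all $n!$ orders, which gives a bound proportional to $n\log n$. We determine how far this can be lowered for two classes of programs.

The first class consists of *flat* programs, whose rules do not call one another. For queries that are conjunctions of at most $s$ ground literals, where $16\le s\le 2^n$, the worst-case VC dimension of the re-orderings is
$$n\log_2\log_2 s\ \pm\ O(n\log\log\log s).$$
Thus the counting bound loses a factor of order at least $\log n/\log\log n$ on queries of polynomial length, and is asymptotically exact on queries of exponential length.

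The second class consists of non-recursive propositional programs whose queries supply input facts. Here the worst-case dimension is $(\frac12+o(1))\,n\log_2 n$. If these programs are also flat, and goals are conjunctions, it is $(1+o(1))\,n\log_2\log_2 n$.

When labels may be noisy, each result determines the worst-case sample complexity up to a constant factor.

**Keywords:** Theory Revision, Rule Ordering, VC Dimension, Decision Lists, Write-Once Memory

## 1 Introduction

A rule base can contain all the right rules and still give wrong answers, because it tries them in the wrong order. To repair it, one can collect queries together with their correct answers and select the order that fits them best. Labels often come from a human expert, so it matters how many are needed.

Greiner [7] formalized this task. His Theorem 1 implies that $O((n\log n+\log(1/\delta))/\epsilon^2)$ labeled queries suffice to find, with probability $1-\delta$, an order of $n$ clauses whose accuracy is within $\epsilon$ of the best. The term $n\log n$ comes from the number of orders. It is the right quantity only if queries can observe a constant fraction of the information in an order.

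Sometimes they cannot. If the rules do not call one another and each query is a single ground atom, the program is a decision list, and $n\log n$ can be replaced by $n$ [5]. A Prolog query, however, is in general a *conjunction*. A shipment is cleared only if every item passes the rules, and the expert may report only the verdict on the shipment. For $s$ conjuncts, the best bound we know of is $O(n\log s)$ [15], which gains nothing over counting once $s\ge n$.

This paper shows that the correct rate is $n\log\log s$, and finds the leading constant. Section 2 defines the programs and queries, and recalls how the VC dimension governs sample size. Section 3.1 presents the main result. Its lower bound uses the order of the rules as a write-once memory. Its upper bound shows that no flat program does asymptotically better, by encoding a canonical order in few bits. Section 3.2 shows that the double logarithm already occurs in propositional programs, where a query can consult each procedure only once. Section 3.3 lets propositional rules call one another, without recursion, and shows that the dimension can then reach asymptotically half of $\log n!$ and no more. The appendix gives complete proofs.

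### 1.1 Other Uses of the Result

**Multi-instance learning:** Here an example is a bag of instances, labeled positive if some instance is positive. A decision list [13] that tests single literals over $n$ Boolean variables is an ordering of $4n+2$ fixed rules, two of them defaults. A bag is negative exactly when all its instances are. Our lower bound also uses such lists. So on bags of at most $s$ instances, $16\le s\le2^n$, these lists have VC dimension $\Theta(n\log\log s)$.

**Scheduling:** The "tests" of Section 2.1 include the AND/OR precedence constraints [12], in which a job must wait for at least one member of a given set. Lemma 1 bounds the number of ways in which schedules can satisfy or violate a collection of such constraint systems.

### 1.2 Related Research

Greiner's paper [7] mainly concerns computational hardness, and gives no lower bound on sample size. Its companion [8] treats the addition and deletion of rules and antecedents.

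Several *results on sample complexity* are close to ours. (1) Ehrenfeucht *et al.* [5] bound the dimension of decision lists, which are special halfspaces. (2) The closest work is that of Sabato and Tishby [15]. They show that passing to bags of size $s$ multiplies the dimension of any class by $O(\log s)$, and that this factor is attained for halfspaces. Our upper bound therefore cannot follow from linear separability alone. (3) Li [10] removes the dependence on bag size in the noise-free case when every instance is labeled. Our labels give only the value of the whole conjunction. (4) Duan, Ouyang and Wang [4] study the shattering of partial orders by linear orders. A partial order is a conjunction of comparisons between two elements, whereas our lower bounds rely on goals that many clauses can accept.

We also borrow several *techniques*. Write-once memories are due to Rivest and Shamir [14], and their capacity was studied by Heegard [9]. The code in Theorem 1 is a constant-weight version of the usual random construction. The random covering in Theorem 2 is in the spirit of Eisenstat and Angluin [6]. Theorem 3 counts behaviors one gate at a time, as Baum and Haussler [1] do. Its lower bound combines universal hashing [2] with the idea of storing a word in the identity of the gate that responds, which Maass [11], following Nechiporuk and Lupanov, used for threshold networks. The canonical schedules of Lemma 1 resemble the Cartier–Foata normal form [3].

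## 2 Framework

A *theory* is a list of clauses, which may use "`!`", "`fail`" and "`not(·)`". Throughout, $n$ is the number of clauses, not of symbols. We write $\log$ for $\log_2$ and $[n]$ for $\{1,\dots,n\}$.

### 2.1 Flat Theories

A theory is *flat* if no body calls, directly or indirectly, a predicate defined by the theory. Bodies may call fixed background predicates, which terminate and have no side effects. Given a ground atom $g$, a clause

- *accepts* $g$ if its head unifies with $g$ and its body then succeeds;
- *rejects* $g$ if its head unifies with $g$ and its body then fails after executing one of its own cuts;
- *ignores* $g$ otherwise.

None of this depends on the ordering. The atom succeeds exactly when some clause does not ignore it and the first such clause accepts it. For example, take

```
c1:  ok(X) :- signed(X).
c2:  ok(X) :- foreign(X), !, fail.
c3:  ok(X) :- small(X).
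```

If `a` has all three properties, then `ok(a)` succeeds unless `c2` comes first.

An *$s$-query* is a conjunction of at most $s$ ground literals. It has *overlap* at most $w$ if each of its atoms is accepted or rejected by at most $w$ clauses.

We will use the following abstraction. A *test* is a pair $(A,B)$ of disjoint subsets of $[n]$, not both empty. An ordering of $[n]$ *fails* the test if the first element of $A\cup B$ lies in $A$. A *condition* is a list of tests, and an ordering *violates* it if it fails at least one of them. The *pattern* of an ordering on conditions $C_1,\dots,C_d$ is the set of $i$ for which it violates $C_i$.

A positive literal corresponds to the test (rejecting clauses, accepting clauses), and a negative literal to the reversed pair. The exception is a literal that every clause ignores, whose value is constant. So an $s$-query either fails under every ordering, or succeeds exactly when a certain condition of at most $s$ tests is not violated.

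### 2.2 Propositional Theories

In a propositional theory, an atom is *defined* if it heads some clause, and is an *input* otherwise. A query consists of a set of inputs, asserted as facts for that query only, and a goal, which is a conjunction of literals. The facts describe the case at hand. Without them there would be at most $n$ non-constant atomic queries.

The theory is *flat* if the only atoms in its bodies are inputs. It is *non-recursive* if the defined atoms can be numbered so that the body of each clause mentions only inputs and atoms earlier than its head.

### 2.3 Dimension

A set of queries is *shattered* by a theory if every assignment of `Yes` and `No` to them is produced by some ordering. The *dimension* of a theory on a class of queries is the size of the largest shattered subset.

For dimension $D\ge2$ and small $\epsilon,\delta$, the following is standard [16, Theorem 6.8]. Suppose labels may be stochastic, as in [7, Section 2.3]. Then
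$$\Theta\big((D+\log(1/\delta))/\epsilon^2\big)$$
samples are necessary and sufficient to come within $\epsilon$ of the best ordering, with probability $1-\delta$, for every distribution. Maximizing empirical accuracy attains this bound. Even if some ordering is known to be perfect, $\Omega(D/\epsilon)$ samples are necessary [5]. We therefore state our results in terms of dimension.

## 3 Sample Complexity

### 3.1 Flat Theories

Let $V(n,s,w)$ be the largest dimension of a flat $n$-clause theory on the $s$-queries of overlap at most $w$. Taking $w=n$ leaves the overlap unrestricted.

**Theorem 1** *There is an absolute constant $C$ such that, whenever $k=\min\{n,\,w,\,\log s\}\ge4$,*
$$\big|\,V(n,s,w)-n\log k\,\big|\ \le\ C\,n\log\log k .$$
*In particular, $V(n,s,w)=\Theta(n\log k)$. The lower bound uses one predicate and no background predicates.*

The upper bound follows from a count of patterns.

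**Lemma 1** *Let $C_1,\dots,C_d$ be conditions on $[n]$, where $d\ge n$. Suppose each has at most $s$ tests and every test $(A,B)$ has $|B|\le w$, where $s,w\ge1$. Put $\kappa=\min\{w,\,1+\ln s\}$. Then the number of patterns is at most $\big(110\,\kappa\,(d/n)^2\big)^n$.*

**Proof (sketch):** For the lower bound of Theorem 1, read an ordering from front to back. The set of accepting clauses not yet passed can only shrink, like the set of blank cells in a write-once memory. Rejecting clauses mark the times at which this memory is read. A memory of about $k$ cells can hold about $k\log k$ bits over its lifetime, and a conjunction of at most $2^k$ atoms can read any one of them. We use about $n/k$ such memories.

For Lemma 1, we visit the clauses cyclically and place each as early as the pattern allows. A clause waits for one of two reasons: placing it would create a violation, or would prevent one. Waits of the first kind are described by naming at most $n$ conditions. For the second kind, we must tell each clause when it has been needed for the last time. A supermartingale shows that these messages have small entropy. $\square$

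Thus, with stochastic labels and $16\le s\le2^n$, the worst-case number of samples is
$$\Theta\big((n\log\log s+\log(1/\delta))/\epsilon^2\big).$$
At $s=2^n$ the dimension is $(1-o(1))\log n!$.

### 3.2 Flat Propositional Theories

The queries above call one predicate many times with different arguments. A propositional query obtains only one bit from each procedure. Nevertheless, the same rate holds, with the same constant.

**Theorem 2** *The largest dimension of a flat propositional $n$-clause theory, on queries with input facts and conjunctive goals, is $(1+o(1))\,n\log\log n$.*

**Proof (sketch):** A query can now examine only one possible state of each memory. We therefore let the state specify both a word and the group of queries that receives it. For random specifications, almost every group can be matched with a memory able to deliver the desired word. A further $o(n)$ clauses correct the remaining answers. $\square$

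### 3.3 Non-Recursive Propositional Theories

Once rules may call one another, the order $n\log n$ of Greiner's bound is necessary, even with short clauses and a single atomic goal. The dimension, however, reaches only half of $\log n!$.

**Theorem 3** *The largest dimension of a non-recursive propositional $n$-clause theory, on queries with input facts, is $(\frac12+o(1))\,n\log n$. The lower bound holds with at most three antecedents per clause, three facts per query, and one fixed atomic goal.*

**Proof (sketch):** A procedure with $c$ clauses has at most $c!$ behaviors on $d$ queries. Being a halfspace, it also has at most about $d^c/c!$. The smaller of these is at most about $d^{c/2}$. For $d$ near $n$ they balance at $c\approx\sqrt n$, and the construction accordingly uses about $\sqrt n$ procedures of about $\sqrt n$ clauses each. $\square$

## 4 Contributions

We have determined how much of the information in a rule order can be exposed by queries, for the classes in Table 1. For flat theories and conjunctions of polynomial length, the term $n\log n$ in Greiner's bound can be replaced by $n\log\log n$, and in general by nothing smaller. For exponentially long conjunctions, and for non-recursive propositional theories, it can be improved by at most a constant factor.

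| Theories | Queries | Largest dimension |
|---|---|---|
| Flat | $s$ ground literals, $16\le s\le 2^n$ | $n\log\log s\pm O(n\log\log\log s)$ |
| Flat | arbitrary ground conjunctions | $(1+o(1))\,n\log n$ |
| Flat propositional | facts and a conjunctive goal | $(1+o(1))\,n\log\log n$ |
| Non-recursive propositional | facts and an atomic or conjunctive goal | $(\frac12+o(1))\,n\log n$ |

Table 1: Summary of Results

These are worst cases over theories. The leading constants concern the dimension, and the sample sizes follow up to absolute constants. We have not determined the leading constant for recursive propositional theories.

## A Proofs

We write $\Phi(d,c)=\sum_{i\le c}\binom di$, and use the standard bound $\Phi(d,c)\le(ed/c)^c$ for $d\ge c\ge1$.

**Lemma 1** *For $d\ge n$ conditions, each with at most $s$ tests, all having $|B|\le w$, there are at most $(110\,\kappa\,(d/n)^2)^n$ patterns, where $\kappa=\min\{w,1+\ln s\}$.*

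**Proof:** *Step 1: canonical schedules.* A *schedule* gives each $v\in[n]$ a positive integer time $t(v)\equiv v\pmod n$. The times are distinct, so they define an ordering, and every ordering arises in this way. For each pattern $S$, fix a schedule $t$ that has pattern $S$ and, subject to this, minimizes $\sum_v t(v)$.

A test $(A,B)$ is *open* at time $\tau$ if no element of $A\cup B$ is placed before $\tau$. An element $v$ *triggers* the test at time $\tau$ if the test is open and $v\in A$. So a test is failed exactly when some $v$ triggers it at time $t(v)$.

For $i\in S$, let $\tau_i$ be the first time at which the element being placed triggers a test of $C_i$. The first such test in the list $C_i$ is the *witness* $(A_i,B_i)$. All elements of $B_i$ are placed after $\tau_i$. Order the witnesses by $\tau_i$, breaking ties by $i$.

Consider an element $v$ with $t(v)>n$. By minimality, moving $v$ to time $t(v)-n$ changes the pattern. The move can change the outcome of a test only by making $v$ its first element. There are two cases.

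(a) *Some $C_i$ with $i\notin S$ becomes violated.* Choose one such index $i(v)$. Some test of $C_{i(v)}$ has $v\in A$ and has all its other elements placed after $t(v)-n$. So, under $t$, the element $v$ triggers this test at every time up to and including $t(v)-n$.

(b) *Otherwise,* some $C_i$ with $i\in S$ ceases to be violated. Its witness is no longer failed, so $v\in B_i$ and $t(v)-n<\tau_i$. Hence the *last* witness with $v\in B_i$ satisfies
$$t(v)-n<\tau_i<t(v).\tag{1}$$

Let $I$ be the set of indices chosen in case (a), and $H$ the set of elements in case (b). Then $|I|\le n$ and $I\cap S=\emptyset$. There are at most $2^n(ed/n)^n$ possible pairs $(I,H)$.

*Step 2: decoding.* A decoder that knows the conditions and $(I,H)$ can recover $t$ by asking yes/no questions. At time $\tau=1,2,\dots$ it visits the element $v\equiv\tau\pmod n$. If $v$ is still unplaced, it acts as follows.

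- If $v\notin H$, it places $v$ exactly when $v$ triggers no test of any $C_i$ with $i\in I$.
- If $v\in H$, it places $v$ exactly when $v$ has been *released*.

After each placement, it computes the witnesses of the newly violated conditions. For each of these in order, and each $b\in B_i\cap H$ in increasing order, it asks: "Is this the last witness whose second set contains $b$?" The answer "yes" releases $b$. The decoder stops when every element is placed.

By induction on time, truthful answers reproduce $t$. An element $v\notin H$ is refused at every visit before $t(v)$, by case (a); there is no such visit if $t(v)\le n$. It is placed at $t(v)$, because $I\cap S=\emptyset$. For $v\in H$, inequality (1) says that $t(v)$ is the first visit after its release.

Fix $(I,H)$, and let $N\ge1$ be the number of patterns that give this pair. Their answer strings are distinct and prefix-free, since the answers so far determine the next question, or that none remains. Each string has length at most $dw$ and contains exactly $|H|\le n$ answers "yes". Padding with "no" gives
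$$N\le\Phi(dw,n)\le(e\,w\,d/n)^n.\tag{2}$$

*Step 3: a supermartingale.* Choose one of these $N$ patterns uniformly at random. Let $\lambda_j$ be the conditional probability that the $j$th answer is "yes", given the earlier answers. Sums over $j$ run over the questions actually asked. The chain rule for entropy and the inequality $-(1-\lambda)\ln(1-\lambda)\le\lambda$ give the first of the relations
$$\ln N\le E\sum_j\lambda_j\ln\frac e{\lambda_j},\qquad E\sum_j\lambda_j=|H|\le n,\tag{3}$$
and counting the answers "yes" gives the second.

Fix a set $B\subseteq[n]$. Let $\Lambda^B_j$ be the sum of $\lambda_{j'}$ over those questions $j'\le j$ that concern an element of $B$. Put $M^B_j=\exp(\Lambda^B_j)$ if all those questions were answered "no", and $M^B_j=0$ otherwise. Keep $M^B$ constant after the last question.

As $(1-\lambda)e^\lambda\le1$, this is a non-negative supermartingale with $M_0^B=1$. The maximal inequality gives
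$$\Pr\Big[\max_jM^B_j\ge e^x\Big]\le e^{-x}.$$

For $i\in S$, let $L_i$ be the value of $\Lambda^{B_i}$ just before the decoder turns to witness $i$. For $i\notin S$, let $L_i=0$. When the decoder turns to witness $i$, no element of $B_i$ has been released, since a released element belongs to no later $B_{i'}$. So $L_i\ge x>0$ implies $\max_jM_j^B\ge e^x$ for one of the at most $s$ fixed sets $B$ in the tests of $C_i$. Therefore
$$E\,L_i\le\int_0^\infty\min\{1,se^{-x}\}\,dx=1+\ln s .$$

Let $r_j$ be the number of later questions about the same element as question $j$. This is also the number of later witnesses whose second set contains that element. Hence $\sum_jr_j\lambda_j=\sum_iL_i$, and
$$E\sum_jr_j\lambda_j\le d(1+\ln s).\tag{4}$$

*Step 4: the entropy bound.* For all $\lambda\ge0$ and $q>0$,
$$\lambda\ln(e/\lambda)\le\lambda\ln(1/q)+q,$$
because $\ln z\le z-1$. Put $\alpha=n/(d(1+\ln s))\le1$, and apply this inequality on every outcome with $q_j=\alpha e^{-\alpha r_j}$. The questions about one element have distinct values of $r_j$, so their $q_j$ sum to at most $\alpha/(1-e^{-\alpha})\le2$. By (3) and (4),
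$$\ln N\le n\ln\frac1\alpha+\alpha\,d(1+\ln s)+2n=n\ln\frac{d(1+\ln s)}n+3n.$$

Together with (2), this gives $N\le(e^3\kappa d/n)^n$. Multiplying by the number of pairs $(I,H)$ proves the lemma, as $2e^4<110$. $\square$ (Lemma 1)

**Theorem 1** *If $k=\min\{n,w,\log s\}\ge4$, then $V(n,s,w)=n\log k\pm O(n\log\log k)$, and $V(n,s,w)=\Theta(n\log k)$.*

**Proof:** *Upper bound.* We may assume $w\le n$. As $s\ge16$, we have $1+\ln s\le\log s$, so $\kappa\le k$. If $d=xn$ queries are shattered, with $x\ge1$, then Section 2.1 and Lemma 1 give
$$x\le\log k+2\log x+7.$$
Since $2\log x\le x/2+3$, this implies $x\le2\log k+20$. Substituting back gives $x\le\log k+2\log\log k+O(1)$.

*Lower bound.* Use a predicate `p` of arity $n$. Clause $v$ has the constant `1` in position $v$ and anonymous variables elsewhere. It is either a *cell* or a *marker*:

```
p(_,...,_,1,_,...,_).                % cell
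p(_,...,_,1,_,...,_) :- !, fail.     % marker
```

For a marker $\mu$ and a set $B$ of cells, the atom whose arguments form the indicator vector of $\{\mu\}\cup B$ realizes the test $(\{\mu\},B)$. Disjoint marker–cell pairs give $V\ge\lfloor n/2\rfloor$. This settles both claims for bounded $k$, so assume that $k$ is large.

Put $m=\lceil\log k\rceil$, $K=\lfloor k/m^3\rfloor$ and $u=Km$. A *block* consists of $u$ cells and markers $\mu_1,\dots,\mu_{K-1}$. There is room for $R=\lfloor n/(u+K)\rfloor$ disjoint blocks, and $Ru=n(1-O(1/m))$.

Within a block, a *stage-$j$ set* is a set of $(K-j)m$ cells, for $0\le j<K$. Each stage-$(j-1)$ set contains
$$N_j=\binom{(K-j+1)m}{m}\ge(K-j+1)^m$$
stage-$j$ sets, which we call its *successors*. A chain $U_0\supset U_1\supset\dots\supset U_{K-1}$ of successors defines the ordering
$$U_0\setminus U_1,\ \ \mu_1,\ \ U_1\setminus U_2,\ \ \mu_2,\ \ \dots,\ \ \mu_{K-1},\ \ U_{K-1}.\tag{5}$$
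The cells after $\mu_j$ are exactly those of $U_j$. So, for a stage-$j$ set $B$,
$$\text{ordering (5) fails }(\{\mu_j\},B)\iff B=U_j.\tag{6}$$

Given $\Gamma\ge1$ with $\log\Gamma=O(m)$, put $\ell_j=\max\{0,\lfloor\log(N_j/\Gamma)\rfloor\}$ for $1\le j<K$. Then $\ell_j\le u$, and
$$\sum_j\ell_j\ge m\log K!-K(\log\Gamma+1)=u\log K-O(u).$$
Since $\log K=\log k-O(\log\log k)$, we obtain
$$R\sum_j\ell_j\ge n\log k-O(n\log\log k).\tag{7}$$

Take $\Gamma=2u$. For each $j$ with $\ell_j\ge1$, there is a map $f_j$ from stage-$j$ sets to $\{0,1\}^{\ell_j}$ that takes every value on the successors of every stage-$(j-1)$ set. Indeed, a random map misses a given word on the successors of a given set with probability at most $\exp(-N_j2^{-\ell_j})\le e^{-2u}$. There are at most $4^u<e^{2u}$ such pairs.

For each block, each $j$ and each $c\in[\ell_j]$, form one query. It is the conjunction of the atoms for $(\{\mu_j\},B)$, over all stage-$j$ sets $B$ for which bit $c$ of $f_j(B)$ is $0$. It has at most $2^u\le s$ conjuncts and overlap at most $u\le w$. By (6), it succeeds under (5) exactly when bit $c$ of $f_j(U_j)$ is $1$.

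Given any desired answers, choose $U_1,U_2,\dots$ in turn so that each $f_j(U_j)$ is the desired word, taking any successor when $\ell_j=0$. Do this separately in each block. All $R\sum_j\ell_j$ queries are thus shattered, and (7) completes the proof. $\square$ (Theorem 1)

**Theorem 2** *The largest dimension of a flat propositional $n$-clause theory, on queries with input facts and conjunctive goals, is $(1+o(1))\,n\log\log n$.*

**Proof:** *Upper bound.* A goal has at most $2n$ distinct literals on defined atoms. Given the facts of the query, each is a test or a constant. Literals on inputs are constants. Lemma 1 with $s=2n$, followed by the calculation in Theorem 1, gives the bound.

*Lower bound.* Give each clause $v$ its own input `x_v`. A cell now has the form "`h :- x_v.`" and a marker the form "`h :- x_v, !, fail.`", where each block has its own head `h`. A query can impose one test $(\{\mu\},B)$ on each of any set of heads. It asserts the inputs of the clauses in those tests, and asks for the conjunction of those heads.

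Use the blocks of the previous proof with $k=\frac12\log n$ and $\Gamma=8(\log n)^3$. Put $\eta=(\log n)^{-2}$ and $y=\lceil\eta R\rceil$. For large $n$ we have $2^u\le\sqrt n\le\eta R/2$. Let $d=R\sum_j\ell_j$. By (7), and because $\sum_j\ell_j\le\log u!\le u\log k$, we have $d=(1+o(1))\,n\log\log n$.

Call the elements of $[R]$ *addresses*. Fix $j$ with $\ell_j\ge1$. For each block $x$, independently choose a random injection $\varphi_{x,j}$ from its stage-$j$ sets to the addresses, and a random map $f_{x,j}$ from those sets to $\{0,1\}^{\ell_j}$. We claim that the following holds with positive probability.

> $(*)$ Take any $y$ blocks, each with a stage-$(j-1)$ set, and any $y$ addresses $\sigma$, each with a word $z_\sigma$. Then, in one of these blocks $x$, the given set has a successor $B$ such that $\sigma=\varphi_{x,j}(B)$ is one of these addresses and $f_{x,j}(B)=z_\sigma$.

There are at most $(R\,2^u)^{2y}\le n^{4y}$ choices of the data in $(*)$. Fix one, and expose the values at the $yN_j$ successors one at a time. Whatever has been exposed, the next successor meets the requirement with probability at least
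$$\frac{y-2^u}R\,2^{-\ell_j}\ge\eta\,2^{-\ell_j-1}.$$
So the probability that none does is at most $\exp(-y\Gamma\eta/2)=\exp(-4y\log n)<n^{-4y}$. This proves the claim. Fix such maps for every $j$ with $\ell_j\ge1$.

There are $d$ queries, indexed by $(j,\sigma,c)$ with $\sigma\in[R]$ and $c\in[\ell_j]$. Query $(j,\sigma,c)$ imposes the test $(\{\mu_j\},B)$ on block $x$ if $\varphi_{x,j}(B)=\sigma$ and bit $c$ of $f_{x,j}(B)$ is $0$. By injectivity, it imposes at most one test on each block.

We also add $y\sum_j\ell_j\le2\eta d$ *correctors*. A corrector is a new head with one marker $\mu$ and $2\lceil\log d\rceil$ cells. Each query imposes on it a test $(\{\mu\},B)$, where $B$ consists of half the cells and differs from query to query. Placing exactly the cells of $B$ after $\mu$ fails the test of that query and no other. Placing $\mu$ last fails none. The correctors use $O(\eta d\log d)=o(n)$ clauses.

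Now prescribe all the answers, writing $1$ for `Yes`. This gives a word $z_{j,\sigma}$ for each stage and address. Process the stages in order, taking arbitrary successors when $\ell_j=0$. At any other stage $j$, repeatedly match an unmatched block $x$ with an unmatched address $\sigma$, by choosing a successor $U_j$ of that block's current set with
$$\varphi_{x,j}(U_j)=\sigma,\qquad f_{x,j}(U_j)=z_{j,\sigma}.$$
By $(*)$, this can continue until fewer than $y$ blocks, and equally many addresses, remain. Each remaining block takes an arbitrary successor.

Order each block by (5), except that $\mu_j$ is moved to the end if the block was unmatched at stage $j$. Such a block fails no stage-$j$ test. By (6), the blocks give the prescribed answers at every matched address, and fail no query at an unmatched address. At most $y\sum_j\ell_j$ queries must still be made to fail, and we use one corrector for each. The other correctors fail nothing.

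Hence $n+o(n)$ clauses shatter $d$ queries. Rescaling $n$ and padding with unused clauses gives the theorem. $\square$ (Theorem 2)

**Theorem 3** *The largest dimension of a non-recursive propositional $n$-clause theory, on queries with input facts, is $(\frac12+o(1))\,n\log n$. The lower bound holds with at most three antecedents per clause, three facts per query, and one fixed atomic goal.*

**Proof:** *Upper bound.* Fix $d\ge n$ queries, and consider a defined atom with $c$ clauses. Fix the values of all earlier atoms on all the queries. On each query, record for clause $v$ the number $z_v=1$, $-1$ or $0$, according as it accepts, rejects or ignores the atom. The atom succeeds exactly when
$$\sum_v z_v\,2^{-\mathrm{position}(v)}>0.$$
Homogeneous halfspaces in $\mathbb R^c$ have VC dimension $c$. By Sauer's lemma, the atom has at most $\Phi(d,c)$ vectors of values on the queries. It also has at most $c!$.

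For $1\le c\le d$, the identity $\binom dc=\binom d{c-1}\frac{d-c+1}c$ gives $\Phi(d,c)\le\frac{d+1}c\,\Phi(d,c-1)$. Thus $c!\,\Phi(d,c)\le(d+1)^c$, and
$$\min\{c!,\ \Phi(d,c)\}\le(d+1)^{c/2}.$$
Multiplying over the defined atoms, the theory has at most $(d+1)^{n/2}$ behaviors on the queries. Shattering therefore requires $d\le\frac n2\log(d+1)$. It also requires $d\le\log n!$, so $d\le(\frac12+o(1))\,n\log n$.

*Lower bound.* Let $a$ be the largest integer with $a4^a\le n$, so that $a=(\frac12+o(1))\log n$. Put
$$L=2^a,\qquad R=\lfloor n/L\rfloor\ge aL,\qquad \beta=a-\lceil4\log a\rceil,\qquad W=2^\beta\le L/a^4.$$
The queries are indexed by $(i,l,c)\in[R]\times[L]\times[\beta]$. Query $(i,l,c)$ asserts `row_i`, `col_l` and `bit_c`, and asks for `out`. There are $(\frac12+o(1))\,n\log n$ of them. The theory has three parts.

First, there are *storage atoms*, each with a fixed label in $\mathbb F_2^\beta$. Every word labels $L/W$ ordinary storage atoms. In addition, there are $\lceil L/a^2\rceil$ spare banks, each consisting of $\beta$ storage atoms labeled by the unit vectors. In all there are $L(1+O(1/a))$ storage atoms. Each storage atom `h` has the $R+L$ clauses

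```
h :- row_i.                % i = 1,...,R
h :- col_l, !, fail.       % l = 1,...,L
```

Keep the column clauses in increasing order. For any numbers $t(h,i)\in[L+1]$, we can insert row clause $i$ after exactly $t(h,i)-1$ column clauses. Then `h` succeeds on query $(i,l,c)$ exactly when $t(h,i)\le l$.

Second, there are $a$ *seed atoms*. Each seed atom `e` has the clauses "`e :- row_i.`" and "`e :- row_i, !, fail.`" for every $i$. By ordering these pairs, we can make the seed atoms spell any element $\gamma_i$ of the field $\mathbb F_L$ on the queries of row $i$.

Third, enumerate $\mathbb F_L$ as $\xi_1,\dots,\xi_L$, and fix a surjective $\mathbb F_2$-linear map $\rho:\mathbb F_L\to\mathbb F_2^\beta$. A Boolean circuit makes `out` equal to bit $c$ of
$$\sum_{h\text{ succeeds}}\mathrm{label}(h)\ +\ \sum_{l'\le l}\rho(\gamma_i\,\xi_{l'}).\tag{8}$$
For each $l$, the second sum is a fixed linear function of the $a$ seed bits. So $O(La^2)$ AND and NOT gates suffice. Each gate is an atom with a single clause, and is unaffected by re-ordering.

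The total number of clauses is
$$L(1+O(1/a))(R+L)+2aR+O(La^2)=n+o(n).$$

It remains to realize arbitrary answers. The rows can be set independently, so fix a row $i$ and desired words $D_1,\dots,D_L\in\mathbb F_2^\beta$. Put $D_0=0$, and for $\gamma\in\mathbb F_L$ let
$$v_l=D_l+D_{l-1}+\rho(\gamma\,\xi_l).$$
If $\gamma$ is uniform and $l\ne l'$, then $v_l=v_{l'}$ with probability $1/W$. Let $X_v$ be the number of $l$ with $v_l=v$. Then
$$E\sum_v\Big(X_v-\frac LW\Big)^2=L+\frac{L(L-1)}W-\frac{L^2}W\le L.$$
By the Cauchy–Schwarz inequality, some $\gamma$ satisfies $\sum_v|X_v-L/W|\le\sqrt{WL}\le L/a^2$. Take this as $\gamma_i$.

For each $l$, select an ordinary storage atom labeled $v_l$ that is not yet used in this row. If none is left, take an unused spare bank and select those of its atoms whose labels sum to $v_l$. The second case occurs at most $L/a^2$ times, so there are enough banks. Set $t(h,i)=l$ for the atoms selected for $l$, and $t(h,i)=L+1$ for atoms never selected.

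On query $(i,l,c)$, the first sum in (8) is then $v_1+\dots+v_l$, so (8) equals $D_l$. The queries are therefore shattered. Rescaling $n$ and padding with unused clauses completes the proof. $\square$ (Theorem 3)
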